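# On the direction and size of anticipation bias in exposure-time models for stepped wedge cluster randomized trials

Claude

*Autonomous unpublished manuscript*

## Summary

The exposure time indicator (ETI) model protects a stepped wedge analysis against time-varying treatment effects, but not against anticipation. Wang et al. obtained its bias explicitly for three periods and anticipation lasting one period. We treat any number of periods, with equal cluster-period sizes and a fixed exchangeable working correlation.

We prove that every ETI estimator can be biased only against the direction of anticipation, by an amount that is nondecreasing in the correlation. This holds for any allocation if anticipation has one sign and lasts no longer than the baseline phase. Under equal allocation it also holds for anticipation of any duration that builds up toward adoption.

Under equal allocation, we express the bias for an arbitrary anticipation profile, and the random-intercept covariance matrix, through Laguerre polynomials. In these designs, anticipation that builds up produces a bias that is unimodal in exposure time, but not always increasing. It affects the time-averaged ETI estimator at least as much as the constant-effect estimator. For one-period anticipation and fixed positive correlation, the ratio of these two biases tends to approximately 2.31 as the number of periods grows.

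## 1 Introduction

A stepped wedge cluster randomized trial (SW-CRT) assigns each cluster a random time at which it moves from control to intervention. The usual analysis is the Hussey and Hughes (HH) model, with categorical period effects, a random intercept and one treatment parameter [1]. Kenny et al. [2] showed that this model can weight exposure-specific effects negatively. They recommended the ETI model, which has a parameter for each time since adoption. Maleyeff et al. [3], Hughes et al. [4] and Lee and Cheung [5] derived variance expressions for exposure-time estimators. More recently, Halkiewicz and Alexeev [6] obtained closed-form measures of the heterogeneity that an HH analysis tolerates, and compared ETI precision across designs computationally.

These studies assume that the intervention has no effect before adoption. Wang et al. [7] dropped this assumption, and theirs is the closest earlier work. Under equal allocation, they derived the HH bias for constant anticipation of any duration. Their explicit ETI results (Theorems 3 and 4) cover three periods and one period of anticipation. There the bias opposes the anticipation effect and grows with both correlation and exposure time. For longer trials they give simulations and expressions that require a matrix inversion. For event studies, Sun and Abraham [8] showed that effects at omitted relative times enter the fitted coefficients with total weight $-1$. That identity does not give the sign of the weight on any one lead.

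In this article, we determine the anticipation bias of the ETI model for any number of periods. The main results are Theorem 2, which gives its direction, and Theorem 3, which gives its exact value under equal allocation. Table 1 states their scope. The proofs use two classical tools: the nonnegativity of inverses of M-matrices [9] and the product form of tridiagonal inverses [10]. We derive the cases that we need.

**Table 1.** Results under an exchangeable working correlation.

| Quantity | Wang et al. [7] | This article |
|---|---|---|
| HH bias | Equal allocation, constant anticipation | Any allocation and profile (Theorem 1) |
| Direction of ETI bias | Three periods, one lead | Any number of periods, under either condition of Theorem 2 |
| Explicit ETI bias | Three periods, one lead | Any number of periods and any profile, equal allocation (Theorem 3) |
| ETI versus HH bias in longer trials | Simulation | Inequality for monotone profiles, equal allocation (Theorem 5) |
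| ETI variances | Matrix inverse, any allocation | Explicit entries, equal allocation (Theorem 6) |

Section 2 sets out the models. Section 3 studies bias and Section 4 variance. Section 5 checks the formulas against published simulations, and Section 6 discusses limitations. Proofs are in the Appendices.

## 2 Setting, estimands, and models

### 2.1 Setting and notation

Consider a complete cross-sectional SW-CRT with $I$ clusters, $J\ge3$ periods and $K$ individuals per cluster-period. Put $Q=J-1$. Sequence $q\in\{1,\dots,Q\}$ adopts the intervention in period $q+1$ and contains a proportion $p_q$ of the clusters. At least two of these proportions are positive. The number of baseline periods is $q_0=\min\{q:p_q>0\}$. The design is *standard* if $p_q=1/Q$ for all $q$.

For a cluster $i$ in sequence $q$, the true mean is

$$
\mathbb E(Y_{ijk})=\beta_j+\delta(j-q)\,\mathbb 1(j>q)+\gamma_{q+1-j}\,\mathbb 1(j\le q). \tag{1}
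$$

Thus $\gamma_r$ is the anticipation effect at lead $r$, that is, $r$ periods before adoption. We call the profile *monotone* if $\gamma_1\ge\dots\ge\gamma_Q\ge0$, and *first-order* if $\gamma_1>0$ and all other $\gamma_r$ vanish. The constant anticipation of order $\ell$ in [7], $\gamma_r=\gamma_1\mathbb 1(r\le\ell)$, is monotone when $\gamma_1\ge0$. Results for negative anticipation follow by changing the sign of the outcome.

### 2.2 Estimands

The targets are the point treatment effects $\delta(s)$ for $1\le s\le J-q_0$. In a standard design we also consider the time-averaged treatment effect $\Delta=Q^{-1}\sum_{s=1}^Q\delta(s)$, estimated by averaging the $\widehat\delta(s)$.

### 2.3 Working models

All working models have categorical period effects. The HH model adds one treatment indicator. The ETI($m$) model adds an indicator for each exposure time and for each lead $1,\dots,m$, where $0\le m\le q_0$. The case $m=0$ is the ETI model, and $m=1$ is the ETI-ANT model of [7].

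Estimation is by generalized least squares. As in the bias formulas of [2,7], the working correlation between two period means of a cluster is a fixed $\phi\in[0,1)$. We write

$$
\kappa=\frac{\phi}{1+\phi Q}\in[0,1/J),\qquad x=\kappa+\frac1Q .
$$

Both are strictly increasing in $\phi$. Section 3 makes no assumption about the true covariance.

## 3 Behaviors of the estimators when anticipation is omitted

### 3.1 Working model: HH

Let $b^{\rm HH}$ be the amount by which anticipation lowers $\mathbb E(\widehat\delta^{\rm HH})$. If the treatment effect is a constant $\delta$, then $b^{\rm HH}=\delta-\mathbb E(\widehat\delta^{\rm HH})$.

**Theorem 1.** *Let $\Gamma_n=\gamma_1+\dots+\gamma_n$ and $d=q'-q$. For any allocation and any profile,*

$$
b^{\rm HH}=\frac{\sum_{q<q'}p_qp_{q'}\{\Gamma_d-\kappa d(\Gamma_{q'}-\Gamma_q)\}}{\sum_{q<q'}p_qp_{q'}\,d(1-\kappa d)} .
$$

*If the profile is monotone and $\gamma_1>0$, then $b^{\rm HH}$ is positive and nondecreasing in $\phi$.*

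For a standard design and a first-order profile, this reduces to

$$
b^{\rm HH}=\frac{6\gamma_1}{(Q+1)(2-\kappa Q)}, \tag{2}
$$

which is Theorem 1 of [7].

### 3.2 Working models: ETI and ETI-ANT

Write $b^{(m)}(s)=\delta(s)-\mathbb E\{\widehat\delta(s)\}$ for the downward bias under ETI($m$), and $b(s)=b^{(0)}(s)$. These quantities do not depend on $\delta(\cdot)$, so the results apply to constant and time-varying treatment effects alike.

#### 3.2.1 Direction of the bias

**Theorem 2.** *Suppose that one of the following conditions holds.*

*(a) The allocation is arbitrary, $\gamma_r\ge0$ for $m<r\le q_0$, and $\gamma_r=0$ for $r>q_0$. In this case put $c=0$.*

*(b) The design is standard, $m\in\{0,1\}$, and the profile is monotone. In this case put*

$$
c=c_m=\frac{2}{Q(Q-1)}\sum_{n=1}^{Q-1}(Q-n)\gamma_{n+m}.
$$

*Then, for every $s$, $b^{(m)}(s)-c$ is a power series in $\kappa\in[0,1/J)$ with nonnegative coefficients. In particular, $b^{(m)}(s)\ge c\ge0$, and $b^{(m)}(s)$ is nondecreasing in $\phi$.*

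*If the profile is first-order and $p_{q_0+1}>0$, then every $b(s)$ is positive and strictly increasing in $\phi$.*

Condition (a) covers first-order anticipation under every allocation. Condition (b) shows that the ETI-ANT model remains biased at every exposure time when a monotone profile has $\gamma_2>0$.

#### 3.2.2 Size of the bias

Using the Laguerre polynomials $L_n^{(a)}(x)=\sum_{i=0}^n\binom{n+a}{i+a}(-x)^i/i!$, define

$$
P_k=L^{(1)}_{k-1}(x)\quad(1\le k\le Q),\qquad P_{Q+1}=L^{(0)}_Q(x)+\kappa P_Q .
$$

For $1\le k,n\le Q$, put

$$
H_k=\sum_{i=k}^Q\frac1{P_iP_{i+1}},\qquad G_{kn}=P_kP_nH_{\max(k,n)},\qquad G_{k0}=0 .
$$

**Theorem 3.** *The numbers $P_1,\dots,P_{Q+1}$ are positive. In a standard design with any profile,*

$$
\mathbb E\{\widehat\delta^{\rm ETI}(s)\}=\delta(s)-\sum_{r=1}^QW(s,r)\gamma_r ,
$$

*where, with $k=J-s$,*

$$
W(s,r)=\frac{\{1+\kappa(Q-1)\}G_{kQ}-G_{kr}-\kappa Q\,G_{k,r-1}}{Qk}. \tag{3}
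$$

*In particular,*

$$
W(s,1)=\frac{P_k}{Qk}\left\{\frac{1+\kappa(Q-1)}{P_{Q+1}}-H_k\right\}. \tag{4}
$$

For $J=3$, (4) gives $W(1,1)=1+\phi$ and $W(2,1)=1+2\phi$. These are Theorems 3 and 4 of [7].

#### 3.2.3 Shape of the bias

**Theorem 4.** *Consider a standard design.*

*(a) For each $s$, $W(s,r)$ is convex in $r$ and $\sum_rW(s,r)=1$. If $\phi>0$, then $W(s,Q)<0$.*

*(b) For a monotone profile, $b(s)$ is nondecreasing up to some exposure time and nondecreasing afterwards.*

*(c) For a first-order profile, there is a threshold $\phi_J\in[0,1]$ such that $b(s)$ is strictly increasing in $s$ if and only if $\phi>\phi_J$. Here $\phi_3=0$, $\phi_4=1/21$, $\phi_J>0$ for all $J\ge4$, and $\phi_J=1$ for all sufficiently large $J$.*

The sum in (a) is the mixed-model counterpart of the identity in [8]. The negative last weight shows that monotonicity in Theorem 2(b) cannot be weakened to nonnegativity. It also shows that, when $\phi>0$, constant anticipation of order $Q-1$ causes a bias larger than the anticipation effect itself.

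By (c), the increase with exposure time seen in [7] is not a general property. For example, $J=4$ and $\phi=0$ give $(b(1),b(2),b(3))=(19,21,20)\gamma_1/26$. In sufficiently long trials, strict increase fails for every $\phi$.

### 3.3 Comparison of the HH and ETI working models

Let $\bar b=\Delta-\mathbb E(\widehat\Delta^{\rm ETI})$. Define the Bessel series $E_0,E_1$ and the function $\Theta$ by

$$
E_a(z)=\sum_{i\ge0}\frac{(-z)^i}{i!\,(i+a)!},\qquad \Theta(y)=E_0(y)+(y-1)E_1(y).
$$

**Theorem 5.** *In a standard design with a monotone profile, $\bar b\ge b^{\rm HH}$.*

*For a first-order profile, the inequality is strict unless $J=3$ and $\phi=0$. For such a profile, with $y=1+\kappa Q$, as $Q\to\infty$ and uniformly in $\phi$,*

$$
\frac{Q\bar b}{\gamma_1}=\frac{1-E_0(y)}{\Theta(y)}+O\!\left(\frac{\log Q}{Q}\right). \tag{5}
$$

For fixed $\phi>0$ we have $y\to2$, and (5) tends to $13.84\ldots$. By (2), the corresponding HH limit is $6$, so $\bar b/b^{\rm HH}\to2.307\ldots$. For $\phi=0$, the two limits are $3.466\ldots$ and $3$. In this setting, allowing for exposure-time heterogeneity increases sensitivity to anticipation.

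## 4 Variance formulas with and without the anticipation term

Suppose now that outcomes have a random cluster intercept of variance $\tau^2$ and independent errors of variance $\sigma^2$, and that $\phi=\tau^2/(\tau^2+\sigma^2/K)$. Put

$$
\nu=\frac{\sigma^2Q}{IK},\qquad \bar W=\frac1Q\sum_{s=1}^QW(s,1),\qquad \zeta=Q-1-\frac1Q\sum_{s=1}^Q(Q-s)W(s,1).
$$

For standard designs, the next theorem evaluates the matrix inverses in [3] and in Theorem 7 of [7].

**Theorem 6.** *In a standard design with this covariance, and with $k=J-s$ and $n=J-s'$,*

$$
{\rm Cov}\{\widehat\delta^{\rm ETI}(s),\widehat\delta^{\rm ETI}(s')\}=\nu\left\{\frac{\mathbb 1(k=n)}k+\frac{xG_{kn}}{kn}\right\}.
$$

*The ETI-ANT model adds $\nu W(s,1)W(s',1)/\zeta$ to this covariance and has $\mathbb V(\widehat\gamma_1)=\nu/\zeta$. Consequently,*

$$
\mathbb V(\widehat\Delta^{\rm ETI})=\frac\nu{Q^2}\left\{\sum_{k=1}^Q\frac1k+x\sum_{i=1}^Q\frac{\big(\sum_{k\le i}P_k/k\big)^2}{P_iP_{i+1}}\right\},
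$$

$$
\mathbb V(\widehat\Delta^{\text{ETI-ANT}})=\mathbb V(\widehat\Delta^{\rm ETI})+\frac{\nu\bar W^2}{\zeta}.
$$

*As $Q\to\infty$, uniformly in $\phi$, $\mathbb V(\widehat\Delta^{\rm ETI})=\sigma^2\{\log Q+O(1)\}/(IKQ)$, and the ratio of the two variances is $1+O\{1/(Q\log Q)\}$.*

## 5 A numerical illustration

Simulation Study II of [7] has $J=9$, $I=32$, $K=100$, $\tau=0.141$ and $\sigma=1$, so $\phi\approx0.665$. Table 2 evaluates (4) for this design.

**Table 2.** ETI bias per unit of first-order anticipation.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $W(s,1)$ | 0.634 | 0.749 | 0.873 | 1.007 | 1.150 | 1.300 | 1.451 | 1.569 |

The average is $\bar W=1.092$, compared with $0.576$ for HH. With $\Delta=0.075$ and $\gamma_1=0.04$, we obtain $\mathbb E(\widehat\Delta^{\rm ETI})=0.0313$. The simulated mean in [7] is $0.0318$, with Monte Carlo standard error about $0.0007$.

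Theorem 6 gives standard deviations $0.0325$, $0.0426$ and $0.0253$ for $\widehat\Delta^{\rm ETI}$, $\widehat\Delta^{\text{ETI-ANT}}$ and $\widehat\gamma_1$. The simulated values are $0.0326$, $0.0427$ and $0.0251$.

## 6 Concluding remarks

Our findings have two practical uses. First, under the conditions of Theorem 2, an investigator can state the direction of the bias without knowing the correlation. Second, in a standard design, Theorem 3 gives a direct sensitivity analysis: adding $\sum_rW(s,r)\gamma_r$ to $\widehat\delta^{\rm ETI}(s)$ removes the bias caused by a postulated profile.

Several questions remain. We have not settled the sign of the ETI bias under unequal allocation when monotone anticipation lasts longer than the baseline phase. Section 3 also applies to nested exchangeable working models, because their period means are exchangeable, but it does not cover decaying working correlations. Finally, the expectations are exact for fixed $\phi$. Estimating $\phi$ introduces a finite-sample effect that we have not quantified.

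## Appendix A. Proofs of the bias results

### A.1 Normal equations

Call $t=j-q$ the event time. For a function $f$ of event time, let $f_q=(f(1-q),\dots,f(J-q))'$ and $\bar f=\sum_qp_qf_q$. The working precision matrix of a cluster's period means is proportional to $\Omega=\mathbf I-\kappa\mathbf 1\mathbf 1'$, which is positive definite. Define

$$
\begin{aligned}
B(f,g)&=Q\sum_qp_q(f_q-\bar f)'\Omega(g_q-\bar g)\\
&=Q\sum_{q<q'}p_qp_{q'}(f_q-f_{q'})'\Omega(g_q-g_{q'}).
\end{aligned}\tag{A1}
$$

Treating $q$ as random with law $(p_q)$, we have $B=B_0-\kappa B_1$, where

$$
B_0(f,g)=Q\sum_{j=1}^J{\rm Cov}\{f(j-q),g(j-q)\},\qquad B_1(f,g)=Q\,{\rm Cov}(\mathbf 1'f_q,\mathbf 1'g_q).
$$

Let $\theta(t)=\delta(t)$ for $t\ge1$ and $\theta(t)=\gamma_{1-t}$ for $t\le0$. The estimators are linear, so their expectations are found by fitting the mean (1). Minimizing over the period effects centers each vector across sequences. The expected fit $\theta^*$ therefore minimizes $B(\theta-\theta^*,\theta-\theta^*)$ over the working model.

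Under ETI($m$), $\theta^*$ is unrestricted on $\mathcal F=\{1-m,\dots,J-q_0\}$ and zero elsewhere. Let $1_t$ be the indicator of event time $t$, and let $g=\sum_{r>m}\gamma_r1_{1-r}$. For $t,t'\in\mathcal F$, define

$$
(M_i)_{tt'}=B_i(1_t,1_{t'}),\qquad a^{(0)}_t(\gamma)=-B_0(g,1_t),\qquad a^{(1)}_t(\gamma)=B_1(g,1_t).
$$

Put $M=M_0-\kappa M_1$ and $a=a^{(0)}+\kappa a^{(1)}$. Let $\mathbf b$ be the restriction of $\theta-\theta^*$ to $\mathcal F$, so that its entry at $s\ge1$ is $b^{(m)}(s)$. The normal equations are $M\mathbf b=a(\gamma)$.

Since $B$ vanishes when one argument is constant, $M\mathbf 1=a(\mathbf 1)$. Hence, for any number $c$,

$$
M(\mathbf b-c\mathbf 1)=a(\gamma-c\mathbf 1). \tag{A2}
$$

The matrix $M$ is positive definite. To see this, suppose that $f$ is supported on $\mathcal F$ and $B(f,f)=0$. By (A1), $f(j-q_0)=f(j-q')$ for $1\le j\le J$ and some $q'>q_0$. If $t$ were the smallest point with $f(t)\ne0$, taking $j=t+q_0$ would give a contradiction.

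We also use Chebyshev's sum inequality in the following form.

**(C)** Multiplying nonnegative weights by a nonnegative nondecreasing sequence cannot raise the weighted mean of a nonincreasing sequence. Multiplying them by a nonnegative nonincreasing sequence cannot lower it.

### A.2 Proof of Theorem 1

Let $Z(t)=\mathbb 1(t\ge1)$ and take $m=0$ in $g$. Then $b^{\rm HH}=-B(Z,g)/B(Z,Z)$.

For $q<q'$, the vector $Z_q-Z_{q'}$ indicates the $d$ periods $q<j\le q'$. The entries of $g_q-g_{q'}$ sum to $-\Gamma_d$ over these periods, and to $\Gamma_q-\Gamma_{q'}$ over all periods. Substitution in (A1) gives the formula.

For a monotone profile, $\Gamma_{q'}-\Gamma_q\le\Gamma_d$. Since $\kappa d<1$, positivity follows. Moreover, $\Gamma_d/d$ is nonincreasing, so (C) gives

$$
\frac{\sum p_qp_{q'}d(\Gamma_{q'}-\Gamma_q)}{\sum p_qp_{q'}d^2}\le\frac{\sum p_qp_{q'}d\,\Gamma_d}{\sum p_qp_{q'}d^2}\le\frac{\sum p_qp_{q'}\Gamma_d}{\sum p_qp_{q'}d}.
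$$

The inequality between the outer terms is equivalent to $\partial b^{\rm HH}/\partial\kappa\ge0$. ∎

### A.3 Proof of Theorem 2

All matrix and vector inequalities in this proof are entrywise. Set $p_q=0$ outside $\{1,\dots,Q\}$.

**The inverse of $M$.** For $t\ne t'$,

$$
B_0(1_t,1_{t'})=-Q\sum_{j=1}^Jp_{j-t}p_{j-t'}\le0. \tag{A3}
$$

Let $\lambda$ be the largest eigenvalue of the positive definite matrix $M_0$. Then $R=\mathbf I-M_0/\lambda$ has nonnegative entries and eigenvalues in $[0,1)$. Thus $M_0^{-1}=\lambda^{-1}\sum_{i\ge0}R^i\ge0$.

For $t\in\mathcal F$ and $q\ge q_0$, we have $\mathbf 1'(1_t)_q=\mathbb 1(q\le J-t)$. Indicators of nested events have nonnegative covariance, so $M_1\ge0$. Also, $M_1$ is positive semidefinite and $M$ is positive definite, so the eigenvalues of $\kappa M_0^{-1}M_1$ lie in $[0,1)$. By (A2),

$$
\mathbf b-c\mathbf 1=\sum_{i\ge0}\kappa^i(M_0^{-1}M_1)^iM_0^{-1}\left\{a^{(0)}(\gamma-c\mathbf 1)+\kappa a^{(1)}(\gamma-c\mathbf 1)\right\}. \tag{A4}
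$$

It suffices to show that both vectors in braces are nonnegative.

**Condition (a).** Equation (A3) gives $a^{(0)}(\gamma)\ge0$. Every sequence in use contains all leads up to $q_0$. Hence $\mathbf 1'g_q$ is the same for all of them, and $a^{(1)}(\gamma)=0$.

**Condition (b).** Index the entries by $k=J-t\in\{1,\dots,Q+m\}$. Define

$$
\psi(k,n)=Q\,{\rm Cov}\{\mathbb 1(q\le k),\mathbb 1(q\le n)\}.
$$

This equals $\min(k,n)-kn/Q$ for $0\le k,n\le Q$, and is zero for $k=J$. Lead $r$ occurs in sequence $q$ exactly when $q\ge r$. Counting the terms in (A3) therefore gives

$$
a^{(0)}_k(\gamma)=\frac1Q\sum_{r>m}(k-r)_+\gamma_r,\qquad a^{(1)}_k(\gamma)=-\sum_{n=1}^{Q-1}\psi(k,n)\gamma_{n+1}. \tag{A5}
$$

In the first sum, put $r=n+m$. Since $k-m\le Q$, the ratio $(k-m-n)_+/(Q-n)$ is nonincreasing on $1\le n\le Q-1$. By (C), the mean of $\gamma_{n+m}$ with weights $(k-m-n)_+$ is at least $c_m$, unless all the weights vanish. In either case, $a^{(0)}_k(\gamma-c_m\mathbf 1)\ge0$.

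In the second sum, the ratio $\psi(k,n)/(Q-n)$ is nondecreasing in $n$. By (C), the mean of $\gamma_{n+1}$ with weights $\psi(k,n)$ is at most $c_1$, unless all the weights vanish. Since $c_1\le c_m$, we obtain $a^{(1)}_k(\gamma-c_m\mathbf 1)\ge0$.

**Strictness.** Take $m=0$, $c=0$ and a first-order profile. If $p_{q_0+1}>0$, then (A3) with $j=s+1+q_0$ shows that $(M_0)_{s,s+1}<0$. The series for $M_0^{-1}$ then has all entries positive. In addition, $a^{(0)}(\gamma)$ is positive at exposure time 1, and the diagonal entry of $M_1$ at $J-q_0$ is $Qp_{q_0}(1-p_{q_0})>0$. The coefficients of $\kappa^0$ and $\kappa^1$ in (A4) are therefore positive. ∎

### A.4 Proof of Theorem 3

In the rest of Appendix A, the design is standard, $m=0$, and entries are indexed by $k=J-s$. In particular, $b_k=b(J-k)$.

**Reduction to a tridiagonal matrix.** Let $D={\rm diag}(1,\dots,Q)$, $v=(1,\dots,Q)'$ and $N_{kn}=\min(k,n)$. Let $e_k$ be the unit vectors, with $e_0=0$. From the definitions, $M_0=D-N/Q$ and $M_1=N-vv'/Q$. Hence

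$$
M=D-\Sigma,\qquad \Sigma=xN-\frac\kappa Qvv' .
$$

The matrix $N^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Put $\Lambda=N^{-1}+\kappa e_Qe_Q'$, which is positive definite. Since $Ne_Q=v$,

$$
\Lambda N=\mathbf I+\kappa e_Qv',\qquad \Lambda v=(1+\kappa Q)e_Q=xQ\,e_Q . \tag{A6}
$$

It follows that $\Lambda\Sigma=x\mathbf I$. Define the tridiagonal matrix

$$
T=\Lambda-xD^{-1}=x(\Sigma^{-1}-D^{-1}).
$$

Both $\Sigma$ and $D-\Sigma$ are positive definite, so $T$ is positive definite. From $\Lambda M=TD$ we obtain

$$
M^{-1}=D^{-1}T^{-1}\Lambda=D^{-1}+xD^{-1}T^{-1}D^{-1}. \tag{A7}
$$

**The inverse of $T$.** For $k\ge0$, let $\widetilde P_k=\sum_{i\ge0}\binom k{i+1}(-x)^i/i!$. Then $\widetilde P_0=0$, and $\widetilde P_k=P_k$ for $1\le k\le Q$. The central second difference of $\binom k{i+1}$ in $k$ is $(i/k)\binom ki$. Therefore

$$
\widetilde P_{k+1}=(2-x/k)\widetilde P_k-\widetilde P_{k-1}\qquad(k\ge1). \tag{A8}
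$$

This is the recurrence for the leading principal minors of $T$, so the minor of order $k<Q$ is $P_{k+1}$. By (A8) and Pascal's rule,

$$
\det T=(1+\kappa-x/Q)P_Q-P_{Q-1}=\widetilde P_{Q+1}-P_Q+\kappa P_Q=P_{Q+1}.
$$

All the $P_k$ are thus positive.

Gaussian elimination gives $T=L\,{\rm diag}(P_{i+1}/P_i)\,L'$, where $L$ is unit lower bidiagonal and $L_{i+1,i}=-P_i/P_{i+1}$. Its inverse has entries $(L^{-1})_{ik}=P_k/P_i$ for $k\le i$. Multiplying out gives $(T^{-1})_{kn}=G_{kn}$. In particular, $T^{-1}$ and $M^{-1}$ have positive entries.

**The bias.** By (A5) and $(k-r)_+=k-\min(k,r)$, a unit effect at lead $r$ has

$$
a(e_r)=\frac{1+\kappa(r-1)}Q\,v-\frac1QNe_r-\kappa Ne_{r-1}.
$$

Applying (A6) gives

$$
\Lambda a(e_r)=\frac{1+\kappa(Q-1)}Q\,e_Q-\frac1Qe_r-\kappa e_{r-1}. \tag{A9}
$$

Substituting this in $\mathbf b=D^{-1}T^{-1}\Lambda a(\gamma)$ proves (3). Since $G_{kQ}=P_k/P_{Q+1}$ and $G_{k1}=P_kH_k$, (4) follows. ∎

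### A.5 Approximations for long trials

Let $y=xQ=1+\kappa Q\in[1,2)$. All bounds here are uniform in $\phi$ and in $1\le k\le Q$. We have

$$
\frac{P_k}k=\sum_{i\ge0}\frac{(-xk)^i}{i!\,(i+1)!}\prod_{l=1}^i\left(1-\frac lk\right)_+ .
$$

The product differs from one by at most $i(i+1)/(2k)$. Since $xk\le2$ and $x\le2/Q$, this gives $P_k/k=E_1(xk)+O(1/Q)$. The same argument gives $L_Q^{(0)}(x)=E_0(y)+O(1/Q)$. Hence $P_{Q+1}=\Theta(y)+O(1/Q)$.

Collecting coefficients shows that $\Theta(y)=\sum_{i\ge1}(-1)^{i+1}i^2y^i/\{i!\,(i+1)!\}$. For $0\le z\le2$ and $1\le y\le2$, the alternating series bounds give

$$
E_1(z)\ge1-\frac z2+\frac{z^2}{12}-\frac{z^3}{144}\ge\frac5{18},
\qquad
\frac{\Theta(y)}y\ge\frac12-\frac y3+\frac{y^2}{16}-\frac{y^3}{180}\ge\frac7{180}.
$$

The last step in each case holds because the cubic is decreasing on $[0,2]$.

For large $Q$, therefore, $P_k/k$ and $P_{Q+1}$ are bounded above and away from zero. It follows that $H_k=O(1/k)$, and (4) yields

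$$
Q\,W(J-k,1)=\frac{yE_1(yk/Q)}{\Theta(y)}+O(1/k). \tag{A10}
$$

### A.6 Proof of Theorem 4

**(a)** By (A5),

$$
W(J-k,r)=\sum_{n=1}^Q(M^{-1})_{kn}\left\{\frac{(n-r)_+}Q-\kappa\psi(n,r-1)\right\}. \tag{A11}
$$

Each expression in braces is convex in $r$, and $M^{-1}$ has positive entries. At $r=Q$, these expressions are nonpositive, and the one with $n=1$ equals $-\kappa/Q$. The weights sum to one because $M\mathbf 1=a(\mathbf 1)$.

**(b)** For $1\le n\le Q-1$, put $\xi_n=\gamma_n/Q+\kappa\gamma_{n+1}$. This sequence is nonincreasing. By (A9),

$$
\{\Lambda a(\gamma)\}_n=-\xi_n\qquad(n<Q). \tag{A12}
$$

Let $F_0=0$ and $F_n=n(n+1)(b_{n+1}-b_n)$. Row $n<Q$ of $TD\mathbf b=\Lambda a(\gamma)$ reads

$$
\frac{F_n-F_{n-1}}n=\xi_n-xb_n . \tag{A13}
$$

Subtracting consecutive equations gives, for $1\le n\le Q-2$,

$$
\frac{F_{n+1}-F_n}{n+1}-\frac{F_n-F_{n-1}}n+\frac{xF_n}{n(n+1)}=\xi_{n+1}-\xi_n\le0. \tag{A14}
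$$

By (A8), the sequence $P_k/k$ satisfies (A13) in place of $b_k$, with $\xi=0$. Its associated $F_n$ is $-xU_n$, where $U_n=P_1+\dots+P_n$ and $U_0=0$. Thus $U$ satisfies (A14) with right-hand side zero.

We now use a discrete Sturm comparison. Put $V_n=(F_{n+1}U_n-F_nU_{n+1})/(n+1)$. Then $V_0=0$, and the two versions of (A14) give

$$
V_n-V_{n-1}=U_n(\xi_{n+1}-\xi_n)\le0 .
$$

Since $U_n>0$ for $n\ge1$, the ratio $F_n/U_n$ is nonincreasing on $1\le n\le Q-1$. The increments of $b_k$ can therefore change sign only from positive to negative. Reversing the index proves (b).

**(c)** By the proof of (b), $b(s)$ is strictly increasing in $s$ exactly when $F_1<0$. By (A13), this is the condition

$$
(1+\kappa Q)W(Q,1)>1. \tag{A15}
$$

The left side is continuous and strictly increasing in $\phi$ by Theorem 2, so a threshold exists.

At $\phi=0$, (A11) shows that $W(Q,r)>0$ for $r<Q$ and that $W(Q,Q)=0$. These weights sum to one. The left side of (A15) is thus equal to one when $Q=2$ and less than one when $Q\ge3$. This gives $\phi_3=0$, and $\phi_J>0$ for $J\ge4$.

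For $Q=3$, we have $P_4=x(3-5x+x^2)/3$, and (4) gives $W(3,1)=(1+x/3)/(3-5x+x^2)$. Condition (A15) becomes $x>3/8$, which is $\phi>1/21$.

Finally, (A10) gives $W(Q,1)=O(1/Q)$ uniformly in $\phi$. Hence (A15) fails for all $\phi$ once $Q$ is large. ∎

### A.7 Proof of Theorem 5

Put $c=b^{\rm HH}$. By Section A.2, $c=\mathbf 1'a(\gamma)/\mathbf 1'M\mathbf 1$. Section A.3 showed that $a(\gamma-c_0\mathbf 1)\ge0$, so $c\ge c_0\ge c_1$.

Let $h=a(\gamma-c\mathbf 1)$ and $u=M^{-1}\mathbf 1/Q$. The definition of $c$ and (A2) give

$$
\sum_{k=1}^Qh_k=0,\qquad \bar b-c=\sum_{k=1}^Qu_kh_k .
$$

**The signs of $h$.** Set $h_0=0$. By (A5), $h_1=\kappa(Q-1)(c-c_1)/2\ge0$. By (A12),

$$
h_{n+1}-2h_n+h_{n-1}=\xi_n-xc\qquad(1\le n<Q),
$$

which is nonincreasing in $n$. The increments of $h$ thus form a concave sequence with a nonnegative first term. They are nonnegative on an initial interval and negative afterwards. Hence there is $k^*\ge1$ such that $h_k\ge0$ for $k\le k^*$ and $h_k<0$ for $k>k^*$.

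**Monotonicity of $u$.** By (A7), $Qu_k=(1+\eta_k)/k$, where $\eta=xT^{-1}D^{-1}\mathbf 1$ has positive entries. Also $\Lambda\eta=xD^{-1}(\mathbf 1+\eta)$. The first $Q-1$ rows of this equation show that $0,\eta_1,\dots,\eta_Q$ is concave. Thus $\eta_k/k$ is nonincreasing, and $u_k$ is strictly decreasing.

**Conclusion.** We obtain

$$
\bar b-c=\sum_{k=1}^Q(u_k-u_{k^*})h_k\ge0 .
$$

If $h\ne0$, then some $h_k$ is negative and the inequality is strict. For a first-order profile, $c>0=c_1$, so $h=0$ forces $\kappa=0$. It also forces $Q=2$, since otherwise $\xi_1\ne\xi_2$.

To prove (5), average (A10) over $k$. The errors average to $O(\log Q/Q)$. The main terms form a Riemann sum with error $O(1/Q)$, and $E_0'=-E_1$ gives $\int_0^1yE_1(yz)\,dz=1-E_0(y)$. ∎

## Appendix B. Proof of Theorem 6

The inverse covariance matrix of a cluster's period means is $(K/\sigma^2)\Omega$. After the period effects are eliminated, the ETI information matrix is therefore $M/\nu$. Equation (A7) gives the stated covariance. Summing its entries, using the definition of $G_{kn}$, gives $\mathbb V(\widehat\Delta^{\rm ETI})$.

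For ETI-ANT, $B(1_0,1_0)=Q-1$. The information matrix is

$$
\frac1\nu\begin{pmatrix}Q-1&-a(e_1)'\\-a(e_1)&M\end{pmatrix},\qquad a_k(e_1)=\frac{k-1}Q ,
$$

which is positive definite by Section A.1. The vector $w=M^{-1}a(e_1)$ has entries $W(J-k,1)$, so the Schur complement of $M$ is $\zeta$. Block inversion gives the diagonal blocks $\nu/\zeta$ and $\nu(M^{-1}+ww'/\zeta)$. This proves the ETI-ANT formulas.

By Section A.5, the summands with $i<Q$ in the second sum of $\mathbb V(\widehat\Delta^{\rm ETI})$ are $O(1)$, and the summand with $i=Q$ is $O(Q)$. Their total, multiplied by $x$, is $O(1)$. The first sum is $\log Q+O(1)$.

Finally, (A10) gives $W(s,1)=O(1/Q)$. Hence $\zeta=Q+O(1)$ and $\bar W^2/\zeta=O(Q^{-3})$, which proves the statement about the variance ratio. ∎
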